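# The Risk Ratio of Separate and Joint Solution Estimators in Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic programs whose objective is linear in a random vector with unknown mean in $\mathbb R^n$, under an isotropic normal likelihood and prior. The *separate* scheme solves the program at the posterior mean. It is the Bayes rule when loss is measured in objective values, but not in general when loss is the squared distance to the optimal solution. We determine the largest factor by which its risk under the distance loss can exceed the Bayes risk, as a function of $n$ and the sample size $T$. In particular, (i) for $T\ll\sqrt{n/\ln n}$ the factor has order $n/\ln n$, and we find the leading constant, (ii) it collapses to $n^{1/2+o(1)}$ in a window where $T$ has order $\sqrt{n/\ln n}$, and we find its exponent throughout the window, (iii) for $T\ge\sqrt n$ it has order $1+n/T$, and (iv) for convex programs and fixed $T$, the best factor that any estimator can guarantee under both losses at once has order $(n/\ln n)^{1/3}$.

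**Key words.** Stochastic optimization, Bayes risk, Plug-in estimator, Monotone map, Phase transition

**AMS subject classifications.** 90C15, 62C10, 60E15

## 1. Introduction

This paper concerns the stochastic program

$$\max_{y\in\mathcal Y}\ \mathbb E_{x|\theta}\,[x^\top y-c(y)].\tag{1}$$

The random vector $x\in\mathbb R^n$ has an unknown mean $\theta$, the region $\mathcal Y\subset\mathbb R^n$ is nonempty and compact, and the cost $c:\mathcal Y\to\mathbb R$ is lower semicontinuous. We call (1) *convex* if $\mathcal Y$ and $c$ are convex. Bounded linear and integer programs with random objective coefficients have the form (1), as do mean-variance portfolio models with bounded positions. The optimal solution $y^*(\theta)$ must be estimated from $T$ independent observations of $x$.

Davarnia, Kocuk and Cornuéjols [5] place a prior on $\theta$ and compare two schemes. The separate scheme optimizes at the posterior mean, while the joint scheme minimizes the Bayes risk. They use two losses, the gap in objective value and the squared distance to $y^*(\theta)$. They give conditions under which the schemes agree and bound risk differences for piecewise linear objectives. They also show that, under the distance loss, the two estimators can be nearly a full radius apart when $\mathcal Y$ is a ball.

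A risk difference depends on the scale of the program, and it does not compare the error caused by separation with the error that no estimator can avoid. We therefore ask about the ratio. *How many times the Bayes risk can the separate scheme incur under the distance loss, and how much data keeps this factor bounded for all programs?*

The comparisons of data-driven solutions that we know mostly use objective values. Admissibility is studied in [1, 4], large programs with little data in [11], and asymptotic regret in [9]. Yang and Yuan [17] recently obtained local minimax rates for the regret in (1) with $c=0$, in fixed dimension. These results do not address our question, since under the objective loss the separate scheme is already the Bayes rule for (1).

The posterior mean of $y^*(\theta)$ is a perturbed optimizer in the sense of [2]. Standard estimates for Gaussian smoothing [8, 16] bound the smoothing error by Lipschitz or smoothness constants. Here it must be bounded by the variance of the optimizer itself. For the distance loss, the closest ratio bounds concern other estimators: a posterior sample has twice the Bayes risk [3], and the variance-matched estimators of [10, 14] have at most twice the Bayes risk for estimating $\theta$ [13]. We know of no earlier bound on the ratio for the separate scheme that holds for all programs.

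In Section 2, we define the worst-case ratio and state the main result. Section 3 gives upper bounds for general programs, and Section 4 constructs programs that match them. In Section 5, we consider other estimators and determine how well one estimator can serve both losses. Section 6 concludes.

## 2. Loss Functions and Risk Ratios

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The vectors $G,Z\sim\mathcal N(0,I_n)$ are independent, and for a function $F$ on $\mathbb R^n$ we set $\|F\|=\|F(G)\|$. For $\zeta\sim\mathcal N(0,1)$, let $\bar\Phi(t)=\mathbb P(\zeta\ge t)$ and $\Psi(t)=\mathbb E(\zeta-t)_+^2$. We put $L=\ln n$, and $C$ denotes absolute constants. Appendix B lists the standard Gaussian facts that we use.

### 2.1. The estimators and their risks

Let $\theta\sim\mathcal N(\lambda,\delta^2I)$ and $x|\theta\sim\mathcal N(\theta,\sigma^2I)$, and let $\bar x$ be the sample mean. The posterior is $\mathcal N(\eta,\rho\delta^2I)$, where

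$$\rho=\frac{\sigma^2}{\sigma^2+T\delta^2},\qquad \eta=\rho\lambda+(1-\rho)\bar x .$$

Replacing $\theta$ by $(\theta-\lambda)/\delta$ and $c(y)$ by $(c(y)-\lambda^\top y)/\delta$ changes neither the solutions nor any risk ratio. We may therefore assume that

$$\eta=rG,\qquad \theta=rG+\sqrt\rho\,Z,\qquad r=\sqrt{1-\rho}.\tag{2}$$

The *value function* $h(\theta)=\max_{y\in\mathcal Y}\{\theta^\top y-c(y)\}$ is convex and Lipschitz, and every optimal solution is a subgradient of $h$. Hence $y^*(\theta)=\nabla h(\theta)$ is unique for almost every $\theta$. We exclude the trivial case where $h$ is affine.

Following [5], a solution estimator $\hat y=\hat y(\bar x)\in\mathcal Y$ has the linear and quadratic risks

$$\mathcal R^L(\hat y)=\mathbb E\,[h(\theta)-\theta^\top\hat y+c(\hat y)],\qquad \mathcal R^Q(\hat y)=\mathbb E\,|y^*(\theta)-\hat y|^2 .$$

The joint estimators $\hat y^{J,L}$ and $\hat y^{J,Q}$ minimize these risks. The separate estimator is $\hat y^S=y^*(\eta)$. It equals $\hat y^{J,L}$ because the objective is linear in $\theta$. Define

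$$m=\mathbb E[y^*(\theta)|\bar x],\qquad v=\mathbb E\big[|y^*(\theta)-m|^2\,\big|\,\bar x\big],$$

$$b=m-y^*(\eta),\qquad g=\mathbb E[h(\theta)|\bar x]-h(\eta)\ge0,$$

and let $V=\mathbb Ev$ and $B=\mathbb E|b|^2$. Since $\mathcal R^Q(\hat y)=V+\mathbb E|\hat y-m|^2$, we have

$$\mathcal R^L(\hat y^S)=\mathbb Eg,\qquad \mathcal R^Q(\hat y^S)=V+B,\qquad \mathcal R^Q(\hat y^{J,Q})\ge V.\tag{3}$$

If $\mathcal Y$ is convex, then $\hat y^{J,Q}=m$ and the last relation is an equality.

### 2.2. The worst-case ratio

Let

$$\Gamma(n,\rho)=\sup\ \frac{\mathcal R^Q(\hat y^S)}{\mathcal R^Q(\hat y^{J,Q})},$$

where the supremum is over all programs (1) in dimension $n$. The quantities $m,v,b,g,V,B$ make sense for any Lipschitz convex $h$, with $y^*=\nabla h$.

**Proposition 2.1.** *$\Gamma(n,\rho)$ is the supremum of $1+B/V$ over all nonaffine Lipschitz convex functions on $\mathbb R^n$. It is approached by convex programs in dimension $n$. It is also approached by linear programs ($c=0$ and $\mathcal Y$ a polytope) in dimension $n+1$ with suitable prior means.*

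Our main result is the following.

**Theorem 2.2.** *Let $n\to\infty$ and $\rho=\rho_n\in(0,1)$.*

*(i) If $\rho\sqrt{n/\ln n}\to\infty$, then*

$$\Gamma(n,\rho)=(1+o(1))\,\frac{n}{2(1+\sqrt{1-\rho})^2\,\ln n}.$$

*(ii) If $\rho\ge n^{-1/2}$ and $\frac{\rho}{2}\sqrt{n/\ln n}\to\beta\in[0,\infty)$, then $\Gamma(n,\rho)=n^{\kappa(\beta)+o(1)}$, where*

$$\kappa(\beta)=\begin{cases}\frac12+\beta^2,&0\le\beta\le\frac12,\\ 1-(1-\beta)^2,&\frac12\le\beta\le1,\\ 1,&\beta\ge1.\end{cases}$$

*(iii) If $\rho\le n^{-1/2}$, then $\Gamma(n,\rho)=\Theta(1+\rho n)$. If moreover $\rho n\to\infty$ and $\rho\sqrt n\to0$, then $\Gamma(n,\rho)=(1+o(1))\rho n/4$.*

Table 1 restates the theorem in terms of the sample size. For $T=n^a$, the exponent of $n$ in $\Gamma$ is $1$ when $a<1/2$ and $(1-a)_+$ when $a\ge1/2$. It therefore jumps at $a=1/2$.

| Sample size | Worst-case ratio |
|---|---|
| $T=1$ | $\sim n/((3+2\sqrt2)\ln n)$ |
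| $1\ll T\ll\sqrt{n/\ln n}$ | $\sim n/(8\ln n)$ |
| $T\sim\frac1{2\beta}\sqrt{n/\ln n}$ | $n^{\kappa(\beta)+o(1)}$ |
| $\sqrt n\ll T\ll n$ | $\sim n/(4T)$ |
| $T\ge n$ | $\Theta(1)$ |

*Table 1. The ratio $\Gamma$ when $\sigma=\delta$, so that $\rho=1/(T+1)$.*

The statements of Section 3 and Proposition 2.1 are proved in Appendix A. Theorem 2.2 is deduced at the end of Section 4.

## 3. General Programs

In this section, $h$ is any nonaffine Lipschitz convex function on $\mathbb R^n$.

### 3.1. Bounds for every sample size

The first bound uses only the monotonicity of $y^*$ and does not need normal distributions.

**Proposition 3.1.** *Assume that the posterior has a density, mean $\eta$ and covariance matrix $\Sigma$. Let $d=\min_{|e|=1}\mathbb E[(e^\top(\theta-\eta))_+|\bar x]$. Then $|b|^2\le v\operatorname{tr}\Sigma/d^2$. In particular, $B\le2\pi nV$ in the model (2).*

Thus the ratio is bounded in each dimension. The next result says that a large $b$ forces a large posterior linear loss $g$.

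**Proposition 3.2.** *In the model (2), the following hold almost surely.*

*(i) $g\le\mathbb E[(\theta-\eta)^\top y^*(\theta)|\bar x]\le\sqrt{\rho nv}$.*

*(ii) For every $t>0$, either $|b|^2\le v/\Psi(t)$ or $t\sqrt\rho\,|b|\le g$.*

Averaging over the data improves (i) and gives the constant in Theorem 2.2(i).

**Proposition 3.3.** *For all $n$, $\rho$ and $t>0$,*

$$\frac BV\le\frac1{t^2}\Big(\frac{\sqrt n}{1+r}+4n^{1/4}\Big)^2+\frac1{\Psi(t)}.$$

### 3.2. Bounds for large samples

When $\rho$ is small, the laws of $\eta$ and $\theta$ overlap, and we can pass from one to the other. Let $J(\rho)=\mathbb E\,|y^*(\eta)-\mathbb Ey^*(\theta)|^2$.

**Proposition 3.4.** *For $\rho\le1/2$,*

$$J(\rho)\le C\,\min\big\{1+\rho n,\ (1+\rho^2n)(1-\rho^2)^{-n/4}\big\}\,\frac V\rho .$$

**Corollary 3.5.** *Under the assumptions of Theorem 2.2(ii), $\Gamma(n,\rho)\le n^{\kappa(\beta)+o(1)}$.*

**Proposition 3.6.** *Let $n\ge16$ and $s=\rho\sqrt n\le1$. Then*

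$$\sqrt{B/V}\le C+\Big(\frac12+C\sqrt s\Big)\sqrt{\rho n}.$$

## 4. Extremal Structures

By (2), $\theta$ lies near the sphere of radius $\sqrt n$, while $\eta$ lies near the sphere of radius $r\sqrt n$. We construct value functions whose gradient is stable near the outer sphere and quite different near the inner one. By Proposition 2.1, each of them gives a lower bound on $\Gamma$.

We use repeatedly that

$$V+B=\|y^*(\theta)-y^*(\eta)\|^2,\qquad V\le\rho\,\|\nabla^2h\|^2.\tag{4}$$

The second relation is the Poincaré inequality in the variable $Z$. It applies whenever $y^*$ has a square-integrable weak derivative.

### 4.1. Radial value functions

**Proposition 4.1.** *Assume that $\rho\to0$ and $\rho n\to\infty$. Then $\Gamma(n,\rho)\ge\min\{\rho n,1/\rho\}/C$ for large $n$. If also $\rho\sqrt n\to0$, then $\Gamma(n,\rho)\ge(1-o(1))\rho n/4$.*

*Proof.* Fix $w\in(0,1]$, let $\psi(t)=\min\{1,t_+/w\}$, and set $h(x)=\int_0^{|x|}\psi(t-\sqrt n)\,dt$. Then $y^*(x)=\psi(|x|-\sqrt n)\,x/|x|$, and

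$$|\nabla^2h|^2=\psi'^2+(n-1)\psi^2/|x|^2\le\psi'^2+1 .$$

The variable $X=|\theta|-\sqrt n$ converges in law to $\mathcal N(0,\frac12)$. Let $p_w$ be the limit of $\mathbb P(0<X<w)$. By (4), $V\le\rho(1+p_w/w^2+o(1))$.

Since $\rho n\to\infty$, we have

$$|\theta|^2-|\eta|^2=\rho|Z|^2+2r\sqrt\rho\,G^\top Z=(1+o_P(1))\rho n .$$

Hence $\Delta:=|\theta|-|\eta|=(1+o_P(1))s/2$, where $s=\rho\sqrt n$. By (4),

$$V+B\ge\mathbb E\,(\psi(X)-\psi(X-\Delta))^2 .$$

Take $w=1$. On the event $\{\frac12<X<1,\ \Delta\ge s/4\}$, the difference inside the square is at least $\min\{s/4,1/2\}$. This gives the first claim.

If $s\to0$, the expectation is at least $(1-o(1))p_ws^2/(4w^2)$, and so

$$1+\frac BV\ge(1-o(1))\,\frac{\rho n}{4}\cdot\frac{p_w}{p_w+w^2}.$$

The last fraction tends to $1$ as $w\to0$. ∎

### 4.2. Maxima of affine functions

To go beyond $\sqrt n$, we cover the inner sphere by many random caps that almost miss the outer sphere. The idea of using many random half-spaces at a tuned distance comes from Nazarov's construction of convex sets with large Gaussian perimeter [15].

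Let $\xi_1,\dots,\xi_N$ be independent $\mathcal N(0,I_n)$ vectors, independent of $G$ and $Z$. For parameters $R,a>0$, define

$$z_0(x)=|x|,\qquad z_i(x)=\frac{R}{\sqrt n}\,\xi_i^\top x+a\quad(1\le i\le N).$$

For fixed $x\ne0$, the variables $\zeta_i=\xi_i^\top x/|x|$ are independent standard normals, and

$$z_i(x)-z_0(x)=\frac{R|x|}{\sqrt n}\big(\zeta_i-t(|x|)\big),\qquad t(u)=\frac{\sqrt n}{R}\Big(1-\frac au\Big).\tag{5}$$

**Proposition 4.2.** *Assume that $\rho\sqrt{n/L}\to\infty$. Then*

$$\Gamma(n,\rho)\ge(1-o(1))\,\frac{n}{2(1+r)^2L}.$$

*Proof.* Fix $\epsilon\in(0,1)$ and set

$$\tau^2=\frac{2(1+\epsilon)L}{\rho},\quad R=\frac{\sqrt n}{(1+r)\tau},\quad a=\frac{r\sqrt n}{1+r},\quad d=3\sqrt{\frac Ln},\quad N=\Big\lceil\frac{L}{\bar\Phi(\tau(r+d))}\Big\rceil .$$

The assumption gives $d=o(\rho)$ and $\tau^2=o(n)$. Hence $\ln N=o(n)$ and $R\to\infty$. Also $R^2\le\rho n$. Let

$$h=\max_{0\le i\le N}z_i,\qquad K=\{x:\max_{i\ge1}z_i(x)\ge z_0(x)\}.$$

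Here $t(u)=\tau(1+r-r\sqrt n/u)$. By B.2, $|1-\sqrt n/|G||\le d$ with probability at least $1-n^{-2}$, and the same holds with $\theta$ in place of $G$. On these events, respectively, $t(|\eta|)\le\tau(r+d)$ and $t(|\theta|)\ge\tau(1-d)$. Averaging over the $\xi_i$ as well, we obtain from (5) that

$$\mathbb P(\eta\notin K)\le n^{-2}+\big(1-\bar\Phi(\tau(r+d))\big)^N\le n^{-2}+n^{-1},$$

$$\mathbb P(\theta\in K)\le n^{-2}+N\bar\Phi(\tau(1-d))\le n^{-2}+2L\,e^{-\tau^2[(1-d)^2-(r+d)^2]/2}=o(1/n).$$

The second line uses B.1 and the identity $(1-d)^2-(r+d)^2=\rho-2d(1+r)$.

By Markov's inequality and B.2, we can fix the $\xi_i$ so that $\mathbb P(\eta\notin K)=o(1)$, $\mathbb P(\theta\in K)=o(1/n)$, and $|\xi_i|=(1+o(1))\sqrt n$ uniformly in $i$. Almost everywhere, $y^*(x)=x/|x|$ outside $K$ and $|y^*(x)|=(1+o(1))R$ on $K$. Thus (4) gives $V+B\ge(1-o(1))R^2$.

As a function of the map $y^*$, the quantity $\sqrt V$ is a seminorm bounded by $\|y^*\|$. Comparing $y^*$ with $x/|x|$ and applying (4) to the latter, we get

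$$\sqrt V\le\sqrt{\rho\,\frac{n-1}{n-2}}+2R\sqrt{\mathbb P(\theta\in K)}=(1+o(1))\sqrt\rho .$$

The ratio is therefore at least $(1-o(1))R^2/\rho$. Letting $\epsilon\to0$ gives the result. ∎

### 4.3. Log-sum-exp value functions

In the transition window, the tails of $|\eta|$ and $|\theta|$ overlap. We place the new pieces at an adjustable radius and smooth the maximum so that they add little to $V$. The smoothing corresponds to the low-temperature phase of the random energy model [6], where a single term carries a constant share of the sum.

**Proposition 4.3.** *Assume that $\frac\rho2\sqrt{n/L}\to\beta\in(0,\infty)$. Let $\alpha>0$ and $\gamma$ satisfy $2(\alpha-\beta)^2<\gamma<\min\{1,\alpha^2\}$. Then*

$$\Gamma(n,\rho)\ge n^{\frac12+\frac\gamma2-(\alpha-\beta)^2-o(1)}.$$

*Proof.* Set

$$R=n^{\gamma/4},\quad\tau=RL^2,\quad u_0=\sqrt n-\alpha\sqrt L,\quad a=u_0\Big(1-\frac{R\tau}{\sqrt n}\Big),\quad N=\Big\lfloor\frac1{4\bar\Phi(\tau)}\Big\rfloor .$$

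Since $\gamma<1$, we have $R\tau=o(\sqrt n)$ and $\ln N=o(n)$. The function $t$ in (5) is increasing, with $t(u_0)=\tau$ and $t'=(1+o(1))/R$ on $[u_0,u_0+1]$. With $\mu=8L^2$, define

$$h=\frac1\mu\ln\sum_{i=0}^Ne^{\mu z_i},\qquad w_i=e^{\mu(z_i-h)} .$$

Then $h$ is convex and Lipschitz, and $y^*=\sum_iw_i\nabla z_i$.

We first estimate the weights at a fixed $x$ with $|x|\ge u_0$. For $i\ge1$, the variables $Y_i=\min\{1,w_i/w_0\}$ are independent by (5), and $w_i\le Y_i$. Note that $\mu R|x|/\sqrt n\ge4\tau$. For any $t_0$ with $\tau\le t_0\le\min\{t(|x|),2\tau\}$, we have

$$\mathbb EY_i\le\bar\Phi(t_0)+\mathbb E\big[e^{4\tau(\zeta-t_0)};\zeta\le t_0\big]=\bar\Phi(t_0)+e^{8\tau^2-4\tau t_0}\,\bar\Phi(4\tau-t_0)\le2\bar\Phi(t_0),\tag{6}$$

where the last inequality follows from B.1 because $4\tau-t_0\ge t_0$.

Suppose that $|x|\ge u_0+1$. Taking $t_0=\tau+1/(2R)$ in (6) and using B.1 gives $\mathbb E(1-w_0(x))\le2N\bar\Phi(t_0)\le e^{-L^2/2}$. By B.2, $\mathbb P(|\theta|<u_0+1)=n^{-\alpha^2+o(1)}$. Since $\gamma<\alpha^2$, Markov's inequality shows that, with probability $1-o(1)$ over the $\xi_i$,

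$$\mathbb E_\theta\,(1-w_0(\theta))\le R^{-4}.\tag{7}$$

Suppose next that $x$ lies in the shell $\mathcal S=\{u_0\le|x|\le u_0+L^{-3}\}$. Then $\tau(t(|x|)-\tau)\le2/L$, so $N\bar\Phi(t(|x|))=\frac14-o(1)$. The events

$$E_i=\Big\{Y_i=1,\ \sum_{j\ge1,\,j\ne i}Y_j<1\Big\}$$

are disjoint. By independence, Markov's inequality and (6) with $t_0=\tau$, each has probability at least $\bar\Phi(t(|x|))/2$. On $E_i$ we have $w_i\ge w_0>\sum_{j\ne0,i}w_j$, so $w_i\ge1/3$. Thus $\max_{i\ge1}w_i(x)\ge1/3$ with probability at least $1/9$. It follows that, with probability at least $1/18$ over the $\xi_i$,

$$\mathbb P_\eta\Big(\max_{i\ge1}w_i(\eta)\ge\tfrac13\ \Big|\ \eta\in\mathcal S\Big)\ge\tfrac1{18}.\tag{8}$$

Fix $\xi_i$ that satisfy (7), (8) and the near-orthogonality statement in B.2. If $w_i(x)\ge1/3$ for some $i\ge1$, then $y^*(x)^\top\xi_i/\sqrt n\ge(\frac13-o(1))R$, and so $|y^*(x)|\ge R/4$. Since $u_0/r-\sqrt n=(\beta-\alpha+o(1))\sqrt L$, B.2 gives $\mathbb P(\eta\in\mathcal S)=n^{-(\alpha-\beta)^2+o(1)}$. Therefore

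$$\|y^*(\eta)\|^2\ge n^{\gamma/2-(\alpha-\beta)^2-o(1)}\to\infty .$$

On the other hand, $|y^*|\le1+2R(1-w_0)$, so $\|y^*(\theta)\|\le3$ by (7). By (4), the same lower bound holds for $V+B$.

Finally, $\nabla^2h$ equals $w_0\nabla^2z_0$ plus $\mu$ times the covariance matrix of the vectors $\nabla z_i$ under the weights $w_i$. The norm of this covariance matrix is at most its trace, which is at most

$$\sum_iw_i|\nabla z_i-\nabla z_0|^2\le4R^2(1-w_0).$$

By (7), $\|\nabla^2h\|\le2+32L^2$. Hence $V\le n^{-1/2+o(1)}$ by (4), and the result follows. ∎

*Proof of Theorem 2.2.* (i) For the upper bound, use Proposition 3.3 with $t^2=2(1-\epsilon)L$. Then $1/\Psi(t)=n^{1-\epsilon+o(1)}$, and we let $\epsilon\to0$. The lower bound is Proposition 4.2.

(ii) The upper bound is Corollary 3.5. For $\beta=0$, the lower bound follows from Proposition 4.1. For $\beta>0$, apply Proposition 4.3 with $\alpha=2\beta$, $\alpha=1$ and $\alpha=\beta$ in the three respective ranges, and let $\gamma$ increase to $\min\{1,\alpha^2\}$.

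(iii) Combine Propositions 3.6 and 4.1. Along subsequences where $\rho n$ is bounded, the trivial bound $\Gamma\ge1$ suffices. ∎

The two quadratic branches of $\kappa$ resemble the detection boundary for sparse normal mixtures [7, 12], which comes from a similar optimization over a tail threshold.

## 5. Alternative Solution Estimators

### 5.1. A separate scheme with less shrinkage

The constructions of Section 4 exploit the fact that $\eta$ is less dispersed than $\theta$. The variance matching of Louis [14] and Ghosh [10] removes this feature. The following observation is a direct consequence of the Hermite expansion.

**Proposition 5.1.** *Let $\tilde\theta=\lambda+\sqrt{1-\rho}\,(\bar x-\lambda)$. For every program, dimension and sample size,*

$$\mathcal R^Q(y^*(\tilde\theta))\le2\,\mathcal R^Q(\hat y^{J,Q}).$$

*Proof.* In the model (2), $\tilde\theta=G$. Let $W_j$ be the squared norm of the Hermite component of $y^*$ of degree $j$. By B.3,

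$$\|y^*(\theta)-y^*(G)\|^2=2\sum_j(1-r^j)W_j\le2\sum_j(1-r^{2j})W_j=2V .\qquad∎$$

So the large ratios in Theorem 2.2 can be avoided by solving the same program once at a different point. If $c=0$ and the original prior mean is $\lambda=0$, then $y^*(\tilde\theta)=\hat y^S$. A nonzero prior mean is thus necessary for a linear program to have a ratio above $2$.

### 5.2. One estimator for both losses

Changing the estimator gives up optimality under the linear loss. To measure this conflict, define

$$\Lambda(n,\rho)=\sup\ \inf_{\hat y}\ \max\Big\{\frac{\mathcal R^L(\hat y)}{\mathcal R^L(\hat y^{J,L})},\ \frac{\mathcal R^Q(\hat y)}{\mathcal R^Q(\hat y^{J,Q})}\Big\}.$$

The supremum is over convex programs in dimension $n$, and the infimum is over all solution estimators for the given program.

**Theorem 5.2.** *For fixed $\rho\in(0,1)$, we have $\Lambda(n,\rho)=\Theta\big((n/\ln n)^{1/3}\big)$ as $n\to\infty$. The upper bound is uniform in $\rho$.*

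*Proof.* For the upper bound, let $k=(n/L)^{1/3}$ and choose $t$ with $\Psi(t)=1/k$. Then $t^2=(\frac23+o(1))L$. Set $\hat y=y^*(\eta)$ if $|b|^2\le kv$, and $\hat y=m$ otherwise. Clearly $\mathcal R^Q(\hat y)\le(1+k)V$.

In the first case, the posterior expected linear loss is $g$. In the second case, it is

$$\mathbb E[h(\theta)|\bar x]-\eta^\top m+c(m)\le\mathbb E[(\theta-\eta)^\top y^*(\theta)|\bar x]\le\sqrt{\rho nv}\le\frac{\sqrt{n/k}}{t}\,g .$$

The first inequality is Jensen's inequality for $c$, and the second is Proposition 3.2(i). The third holds because Proposition 3.2(ii) gives $g\ge t\sqrt\rho\,|b|\ge t\sqrt{\rho kv}$. Since $\sqrt{n/k}/t=O(k)$, the upper bound follows from (3).

For the lower bound, let $R=(n/L)^{1/6}$, $D=10R\sqrt L$ and $a=\sqrt n-D$. Take

$$\mathcal Y=\{(1-\omega)z+\omega Re_1:\ |z|\le1,\ 0\le\omega\le1\},\qquad c(y)=-a\,\omega(y),$$

where $\omega(y)$ is the largest $\omega$ in a representation of $y$. The admissible pairs $(y,\omega)$ form a compact convex set, so $c$ is convex and lower semicontinuous. The value function is $h(x)=\max\{|x|,Rx_1+a\}$.

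The event $R\theta_1+a\ge|\theta|$ requires $R\theta_1\ge D/2$ or $|\theta|\le\sqrt n-D/2$. For large $n$, its probability is therefore at most $n^{-10}$. This gives $\|y^*\|^2\le2$ and $\mathbb Eh(\theta)\le\sqrt n+1$. Since $\mathbb Eh(\eta)\ge a$, we obtain

$$\mathcal R^Q(\hat y^{J,Q})\le2,\qquad\mathcal R^L(\hat y^{J,L})\le D+1 .$$

With probability $1-o(1)$, we have $R\eta_1+a-|\eta|\ge(1-r)\sqrt n/2$. On this event, the posterior expected linear loss of any $y\in\mathcal Y$ is at least

$$h(\eta)-\eta^\top y+c(y)\ge(1-\omega(y))(1-r)\sqrt n/2 .$$

Now let $\hat y$ be any estimator. If $\mathbb P(\omega(\hat y)\le\frac12)\ge\frac12$, then $\mathcal R^L(\hat y)\ge(1-o(1))(1-r)\sqrt n/8$. The first ratio is then at least a constant, depending on $\rho$, times $\sqrt n/(R\sqrt L)=R^2$. Otherwise $|\hat y|\ge R/2-1$ with probability at least $\frac12$. Then $\mathcal R^Q(\hat y)\ge(\|\hat y\|-\|y^*\|)^2\ge R^2/16$ for large $n$, and the second ratio is at least $R^2/32$. ∎

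## 6. Conclusion

For objectives that are linear in the random vector, solving at the posterior mean is optimal under the objective loss. Under the distance loss, it can cost a factor of order $n/\ln n$. For fixed $\sigma$ and $\delta$, more data does not reduce this order while $T\ll\sqrt{n/\ln n}$, and the factor is bounded for all programs exactly when $T$ is at least of order $n$. Less shrinkage reduces the factor to $2$, but no estimator stays within a constant of both Bayes risks on all convex programs. The sharp results use the isotropic normal model. For other priors we have only Proposition 3.1, and inside the transition window we have determined the exponent but not the lower-order factors.

## Appendix A. Proofs

*Proof of Proposition 2.1.* By (3), the ratio of any program is at most $1+B/V$. Conversely, let $h$ be Lipschitz and convex. Let $h^{(j)}$ be the maximum of supporting affine functions $y_i^\top x-c_i$ of $h$ at the first $j$ points of a dense sequence. It is the value function of the convex program with $\mathcal Y=\operatorname{conv}\{y_1,\dots,y_j\}$ whose cost is the conjugate of $h^{(j)}$.

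The functions $h^{(j)}$ have a common Lipschitz constant and converge pointwise to $h$. Every limit point of their gradients is a subgradient of $h$, so $\nabla h^{(j)}\to\nabla h$ almost everywhere. By bounded convergence, their values of $B$ and $V$ converge to those of $h$.

For the last claim, fix $j$. Take the polytope with generators $(y_i,-c_i/A)$, $i\le j$, and the prior $\mathcal N((0,A),I_{n+1})$. As $A\to\infty$, its optimal solutions at the parameter and at the posterior mean converge, boundedly and almost surely, to $(\nabla h^{(j)}(\theta),0)$ and $(\nabla h^{(j)}(\eta),0)$. Both risks therefore converge. ∎

*Proof of Proposition 3.1.* Subgradients are monotone, so $(y^*(\theta)-y^*(\eta))^\top(\theta-\eta)\ge0$. Substituting $y^*(\eta)=m-b$ gives

$$|y^*(\theta)-m|\,|\theta-\eta|\ge\big(-b^\top(\theta-\eta)\big)_+ .$$

Taking posterior expectations and using the Cauchy–Schwarz inequality, we get $\sqrt{v\operatorname{tr}\Sigma}\ge d\,|b|$. In the model (2), $\operatorname{tr}\Sigma=\rho n$ and $d^2=\rho/(2\pi)$. ∎

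*Proof of Proposition 3.2.* (i) Convexity gives $h(\theta)-h(\eta)\le(\theta-\eta)^\top y^*(\theta)$. In the posterior expectation, we may replace $y^*(\theta)$ by $y^*(\theta)-m$ and then apply the Cauchy–Schwarz inequality.

(ii) Fix $\eta$ and let $X=h(\theta)-\mathbb E[h(\theta)|\bar x]-m^\top(\theta-\eta)$. As a function of $Z$, it has mean zero and gradient $\sqrt\rho\,(y^*(\theta)-m)$. The Poincaré inequality gives $\mathbb E[X^2|\bar x]\le\rho v$.

Convexity at $\eta$ gives $X\ge-g-\sqrt\rho\,b^\top Z$. If $g<t\sqrt\rho\,|b|$, then $X\ge\sqrt\rho\,|b|(\zeta-t)$ with $\zeta=-b^\top Z/|b|$. Hence $\rho v\ge\rho|b|^2\Psi(t)$. ∎

**Notation for the remaining proofs.** Subtracting an affine function from $h$ does not change $b$, $v$, $g$ or $J$. We therefore assume that $\mathbb Eh(G)=0$ and $\mathbb Ey^*(G)=0$. Write $h=\sum_{j\ge1}h_{j+1}$ in Hermite components, and let $W_j=\|\nabla h_{j+1}\|^2=(j+1)\|h_{j+1}\|^2$. Then

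$$V(\rho)=\sum_{j\ge1}(1-r^{2j})W_j,\qquad M(\rho)^2:=\frac{V(\rho)}{\rho}=\sum_{j\ge1}(1+r^2+\dots+r^{2j-2})W_j .\tag{9}$$

Thus $V$ is nondecreasing in $\rho$ and $M$ is nonincreasing. In particular, $M(\rho')^2\le2M(\rho)^2$ whenever $\rho'\ge\rho/2$. We omit the argument when it is $\rho$.

Let $F=U_ry^*$, with $U_r$ as in B.3, so that $m=F(G)$. This map is smooth and has bounded derivatives. Comparing coefficients with (9) gives

$$\begin{gathered}\|h\|,\ \|y^*\|,\ \|F\|,\ \|\nabla F\|\le M,\qquad \|y^*-F\|\le\sqrt V,\\ \|x^\top F-\operatorname{div}F\|\le\sqrt2\,M,\qquad \|\nabla^2F\|\le\sqrt{2V}/\rho .\end{gathered}\tag{10}$$

Indeed, the coefficients of $W_j$ in these seven squared norms are, in order,

$$\tfrac1{j+1},\quad 1,\quad r^{2j},\quad jr^{2j},\quad(1-r^j)^2,\quad(j+1)r^{2j},\quad j(j-1)r^{2j}.$$

The binomial expansion of $(r^2+\rho)^j=1$ shows that $1-r^{2j}$ is at least $j\rho r^{2j}$ and at least $\binom j2\rho^2r^{2j}$.

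*Proof of Proposition 3.3.* By Proposition 3.2(ii), $B\le\|g\|^2/(\rho t^2)+V/\Psi(t)$. It remains to bound $\|g\|$.

Let $\epsilon=n^{-1/2}$, $u=\sqrt{1-\epsilon\rho}$ and $X=uG+\sqrt{\epsilon\rho}\,Z$. Convexity gives $h(rG)\ge h(X)+y^*(X)^\top(rG-X)$. Conditioning on $G$ and using $g=U_rh(G)-h(rG)$, we obtain

$$0\le g\le(U_r-U_u)h(G)+(u-r)\,G^\top U_uy^*(G)+\sqrt{\epsilon\rho}\ \mathbb E[Z^\top y^*(X)|G].$$

The first term has squared norm at most $\sum_j(1-r^{j+1})^2W_j/(j+1)$. This is at most $\rho V$, because $1-r^{j+1}\le\min\{(j+1)\rho,\,1-r^{2j}\}$.

By (13), and (10) applied at the level $\epsilon\rho$, the second term has norm at most

$$(1-r)\big(\sqrt n\,\|y^*\|+2M(\epsilon\rho)\big)\le\frac{\sqrt n+2n^{1/4}}{1+r}\sqrt{\rho V},$$

where we used $1-r=\rho/(1+r)$ and $V(\epsilon\rho)\le V$.

By Proposition 3.2(i) at the level $\epsilon\rho$, the third term has norm at most $\sqrt{\epsilon\rho nV}=n^{1/4}\sqrt{\rho V}$. Adding the three bounds gives

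$$\|g\|\le\Big(\frac{\sqrt n}{1+r}+4n^{1/4}\Big)\sqrt{\rho V}.\qquad∎$$

*Proof of Proposition 3.4.* Since $y^*(\eta)=m-b$, Proposition 3.1 gives, for every $\rho\in(0,1)$,

$$\sqrt{J(\rho)}\le\|F\|+\sqrt B\le\big(1+\sqrt{2\pi\rho n}\big)M(\rho).\tag{11}$$

This proves the first bound.

For the second, let $\ell(x)=r^{-n}e^{-\rho|x|^2/(2r^2)}$ be the density of $rG$ with respect to the law of $G$. Put $\rho'=2\rho/(1+\rho)\in[\rho,2\rho]$, $r'=\sqrt{1-\rho'}$ and $\chi=(1-\rho^2)^{-n/4}$. A direct computation shows that $\ell^2/\chi^2$ is the corresponding density of $r'G$. Therefore

$$\|\ell y^*\|=\chi\sqrt{J(\rho')}\le\chi\big(1+\sqrt{4\pi\rho n}\big)M,$$

$$\|\ell h\|=\chi\|h(r'G)\|\le\chi\big(\|U_{r'}h\|+\sqrt{\rho'nV(\rho')}\big)\le\chi(1+2\rho\sqrt n)M .$$

The first line uses (11), and the second uses Proposition 3.2(i), both at the level $\rho'$.

Since $y^*=\nabla h$ and $\nabla\ell=-\rho r^{-2}x\ell$, Gaussian integration by parts gives

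$$\begin{aligned}J(\rho)&=\mathbb E\big[\ell\,y^{*\top}(y^*-F)\big]+\mathbb E\big[\ell\,\nabla h^\top F\big]\\&=\mathbb E\big[\ell\,y^{*\top}(y^*-F)\big]+\mathbb E\big[\ell h\,(G^\top F-\operatorname{div}F+\rho r^{-2}G^\top F)\big],\end{aligned}$$

where all functions are evaluated at $G$. By the Cauchy–Schwarz inequality, (10) and (13),

$$J(\rho)\le\|\ell y^*\|\sqrt\rho\,M+\|\ell h\|\big(\sqrt2+2\rho(\sqrt n+2)\big)M\le C\chi(1+\rho^2n)M^2 .\qquad∎$$

*Proof of Corollary 3.5.* We have $V+B\le2M^2+2J(\rho)$ and $M^2\le\sqrt n\,V$. It suffices to show that $J(\rho)\le n^{\kappa(\beta)-1/2+o(1)}M^2$, uniformly in $h$. Since $(1-\rho^2)^{-n/4}=n^{\beta^2+o(1)}$ and $\rho n=n^{1/2+o(1)}$, Proposition 3.4 gives this for $\beta\le\frac12$ and for $\beta\ge1$.

Let $\frac12<\beta<1$. With $\nu=\rho/(1-\rho)$, we have

$$J(\rho)=(1+\nu)^{n/2}\,\mathbb E\big[|y^*(G)|^2e^{-\nu|G|^2/2}\big].$$

Let $\nu_1=\sqrt{L/n}$, $\nu_2=2\nu_1$ and $\rho_i=\nu_i/(1+\nu_i)$. Write $\nu=(1-\omega)\nu_1+\omega\nu_2$, so that $\omega\to2\beta-1$. Hölder's inequality gives

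$$J(\rho)\le J(\rho_1)^{1-\omega}J(\rho_2)^{\omega}\Big(\frac{1+\nu}{(1+\nu_1)^{1-\omega}(1+\nu_2)^\omega}\Big)^{n/2}.$$

A second-order expansion of the logarithm shows that the last factor is $n^{\omega(1-\omega)/4+o(1)}$. Since $\rho_i\ge\rho/2$, Proposition 3.4 gives $J(\rho_1)\le n^{1/4+o(1)}M^2$ and $J(\rho_2)\le n^{1/2+o(1)}M^2$. The resulting exponent is

$$\frac{1-\omega}4+\frac\omega2+\frac{\omega(1-\omega)}4=\frac12-\frac{(1-\omega)^2}4\ \longrightarrow\ \frac12-(1-\beta)^2 .\qquad∎$$

*Proof of Proposition 3.6.* Let $O=\{|G|^2\ge n-\sqrt{n/s}\}$, and let $\ell_u$ be the density of $uG$ with respect to the law of $G$. For $u\in[r,1]$, put $p=1-u^2\le\rho\le\frac14$. On $O$,

$$\ln\ell_u(uG)=-\frac n2\ln(1-p)-\frac p2|G|^2\le\frac p2\sqrt{n/s}+\frac{np^2}2\le\sqrt s .$$

Hence, for every $\varphi\ge0$,

$$\mathbb E[\varphi(uG);O]\le e^{\sqrt s}\,\mathbb E\varphi(G).\tag{12}$$

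Write

$$b=F(G)-y^*(rG)=(F-y^*)(rG)+\int_r^1\nabla F(uG)\,G\,du .$$

Applying (12) to each term, and then (13) and (10), we obtain

$$\|b\,\mathbf 1_O\|\le e^{\sqrt s/2}\Big(\sqrt V+\frac{1-r}{r}\Big(\sqrt n\,M+\frac{2\sqrt{2V}}{\rho}\Big)\Big)\le e^{\sqrt s/2}\Big(4+\frac{\sqrt{\rho n}}{r(1+r)}\Big)\sqrt V .$$

Since $\rho\le s\le1$, we have $e^{\sqrt s/2}/(r(1+r))\le\frac12+C\sqrt s$.

For the complement of $O$, choose $u$ with $u^{-2}=1+n^{-1/2}$. On $O^c$,

$$\ln\ell_u(G)\ge\frac{n-|G|^2}{2\sqrt n}-\frac14\ge\frac1{2\sqrt s}-\frac14 .$$

It follows that

$$\|b\,\mathbf 1_{O^c}\|^2\le Ce^{-1/(2\sqrt s)}\,\mathbb E|F(uG)-y^*(ruG)|^2\le Ce^{-1/(2\sqrt s)}\big(J(\rho_1)+J(\rho_2)\big),$$

where $\rho_1=r^2(1-u^2)$ and $\rho_2=1-r^2u^2$. The second inequality uses Jensen's inequality for $F(uG)=\mathbb E[y^*(ruG+\sqrt\rho Z)|G]$.

Both $\rho_1$ and $\rho_2$ lie in $[\rho/2,\,2n^{-1/2}]$. Proposition 3.4 therefore gives $J(\rho_i)\le CV/\rho=Cs^{-2}\rho nV$. Since $s^{-2}e^{-1/(2\sqrt s)}\le Cs$, we conclude that $\|b\,\mathbf 1_{O^c}\|\le C\sqrt s\,\sqrt{\rho nV}$. Adding the two bounds completes the proof. ∎

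## Appendix B. Some Gaussian Facts

**B.1. Normal tails.**

- The function $e^{t^2/2}\bar\Phi(t)$ is decreasing.
- As $t\to\infty$, $\bar\Phi(t)\sim e^{-t^2/2}/(t\sqrt{2\pi})$ and $\ln\Psi(t)\sim-t^2/2$.

**B.2. The norm of a normal vector.**

- For $t\ge0$, $\mathbb P\big(\big||G|-\sqrt n\big|\ge t+1\big)\le2e^{-t^2/2}$.
- The density of $|G|-\sqrt n$ at $t$ is $(1+o(1))\pi^{-1/2}e^{-t^2}$, uniformly for $|t|\le L$.
- For $n\ge3$, the derivative of $x/|x|$ has squared norm $(n-1)\mathbb E|G|^{-2}=(n-1)/(n-2)$.
- If $\ln N=o(n)$, then with probability $1-o(1)$, independent standard normal vectors $\xi_1,\dots,\xi_N$ satisfy $\max_{i,j}|\xi_i^\top\xi_j/n-\mathbf 1_{i=j}|=o(1)$. This follows by applying the first item to each $\xi_i$ and each $(\xi_i+\xi_j)/\sqrt2$, $i\ne j$.

**B.3. Hermite expansions.**

- A square-integrable $F$ is the orthogonal sum of its Hermite components $F_j$. The gradient $\nabla F_j$ is a Hermite component of degree $j-1$, with $\|\nabla F_j\|^2=j\|F_j\|^2$. Also $x^\top\nabla F_j-\Delta F_j=jF_j$.
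- The operator $U_uF(x)=\mathbb EF(ux+\sqrt{1-u^2}\,Z)$ satisfies $U_uF=\sum_ju^jF_j$.
- The Poincaré inequality states that $\|F-\mathbb EF(G)\|\le\|\nabla F\|$.
- For smooth bounded $F$ with bounded derivative, integration by parts gives $\mathbb E|G|^2|F|^2=n\|F\|^2+\mathbb E\,G^\top\nabla|F|^2$. The last term is at most $2\||G|F(G)\|\,\|\nabla F\|$, and hence

$$\big\||G|\,F(G)\big\|\le\sqrt n\,\|F\|+2\|\nabla F\|.\tag{13}$$
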